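# Which Fragments of PPDDL Can Be Learned Safely? Products of Overlapping Small-Support Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safe learning of stochastic action models from demonstrations when each action's effect is a product of independent probabilistic factors. The factors are unknown. They may set any number of fluents, overlap, and contain conditional effects. Suppose each factor has at most $k$ outcomes, each literal occurs in at most $r$ factors, and the conditions on each literal mention at most $c$ fluents. We prove that polynomially many trajectories suffice for safe and approximately complete learning if and only if $k$, $r$ and $c$ are all bounded. With polynomially large overlap, quasi-polynomially many suffice if and only if $k$ and $c$ are polylogarithmic. The upper bounds come from a local-to-global theorem: approximate marginals of order $O(k+\log r)$ determine such a product in total variation, even when its factors are unidentifiable. Our learner, SAM×, outputs an interval model, in polynomial time for fixed parameters. For disjoint factors it also yields a polynomial-time simulator. Without a bound on supports, even unconditional domains of polynomial size with $n$ fluents require $2^{\Omega(\sqrt n)}$ trajectories.

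## Introduction

A planner can be trusted only as far as its action model can. When the model is learned from demonstrations, two guarantees are desirable:

(i) whatever problem is posed later, the model's promises about it hold in the real environment (safety), and

(ii) on problems like the demonstrated ones, the model promises about as much as the demonstrator achieved (completeness).

Juba and Stern (2022) obtained both for stochastic domains whose fluents change independently. They asked how much of the probabilistic planning language PPDDL (Younes and Littman 2004) can be learned in this way. In particular, they asked about products of arbitrary small-support distributions and about exogenous effects. Deng and Juba (2026) handled a *single* distribution of constant support. The two classes are incomparable, since $n$ independent effects already have $2^n$ joint outcomes.

Products raise a new difficulty. If two factors can set the same literal, a transition does not reveal which one did, and different factorizations can describe the same domain. A transition also hides every effect on a literal that was already true. Nevertheless, a safe learner must vouch for the entire successor distribution at states it has never seen.

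We classify the sample complexity of this problem in terms of the support size $k$, the overlap $r$, and the condition width $c$. For $n$ fluents, and polynomially bounded horizon, number of actions and inverse accuracy, the results are as follows.

| Fragment | Trajectories |
|---|---|
| $k,r,c$ bounded | polynomially many suffice |
| any of $k,r,c$ unbounded | superpolynomially many are needed |
| $k,c$ polylogarithmic, $r$ polynomial | quasi-polynomially many suffice |
| $k=O(n^2)$, $r=O(\sqrt n)$, $c=0$ | $2^{\Omega(\sqrt n)}$ are needed |

The first row contains both earlier classes, along with products of small-support distributions and independent exogenous events. It makes no assumption of genericity, separation or minimum probability.

The main step is Theorem 3. If two products nearly agree on the probability that each *small* set of literals stays unchanged, then their full distributions are close. The learner therefore never has to find the factors.

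Like the learner of Juba and Stern, ours outputs a set of models described by intervals. For $r=1$ we turn this into an explicit simulator in polynomial time. For $r\ge2$, our route to an explicit model goes through an NP search problem.

## Background and Problem Definition

Let $F$ be a set of $n\ge 2$ Boolean fluents and $A$ a set of actions. A *state* is a set containing one literal for each fluent. Each action has a precondition, which is a conjunction of literals, and an effect.

A *guarded literal* has the form `(when φ ℓ)`, where the guard $\varphi$ is a formula over $F$. An *outcome* is a possibly empty set of guarded literals. A *factor* is a probability distribution on outcomes, and an *effect* is a conjunction of factors.

When an action is applied in $s$, each of its factors independently draws an outcome. A literal *fires* if it occurs in a drawn outcome with a guard that holds in $s$. The successor $s'$ is obtained by making true every fired literal that was false in $s$. For consistent effects this is the usual PPDDL semantics. If both literals of a fluent fire, the fluent flips, which PPDDL can express by also guarding each $\ell$ with $\neg\ell$.

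Guards can be pushed inward, so this syntax covers all propositional PPDDL effects in which `probabilistic` statements are not nested. A deterministic effect is a factor with one outcome. An independent exogenous event is a factor shared by all actions.

**Definition 1.** *For $k\ge2$, $r\ge1$ and $c\ge0$, the class $\mathcal M(k,r,c)$ consists of the action models in which, for each action,*

1. *every factor has at most $k$ outcomes,*
2. *every literal occurs as an effect in at most $r$ factors, and*
3. *the guards on all occurrences of any one literal together mention at most $c$ fluents.*

### Safe Learning from Demonstrations

An unknown model $M^*\in\mathcal M(k,r,c)$ governs the environment. A *problem* $\Pi$ consists of a start state and a conjunctive goal. Policies may be randomized and history-dependent, may stop early, and take at most $H$ actions.

Problems are drawn from a distribution $\mathcal D$. An arbitrary demonstrator chooses a policy for each and reaches the goal with overall probability $p$. The learner knows $k,r,c$ and receives $m$ independent trajectories, each a sequence of *action triplets* $(s,a,s')$.

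A learned model determines, for every problem $\Pi$, a policy $\pi_\Pi$ and a promised success probability $v(\Pi)$.

**Definition 2.** *An $(\epsilon,\delta)$-learner ensures the following with probability at least $1-\delta$, for every $M^*$ in the class, every $\mathcal D$ and every demonstrator.*

1. *Safety. For every problem $\Pi$, the policy $\pi_\Pi$ uses only applicable actions and succeeds in $M^*$ with probability at least $v(\Pi)-\epsilon$.*
2. *Completeness. $\mathbb E_{\Pi\sim\mathcal D}\,v(\Pi)\ge p-\epsilon$.*

Our lower bounds apply to this definition, whatever the representation and running time. Our learner satisfies the stronger, per-transition form of safety in Theorem 2. We write TV for total variation distance and assume $0<\epsilon,\delta<1$.

### SAM+ Learning

The SAM+ algorithm of Juba and Stern (2022) applies to the part of $\mathcal M(2,1,0)$ in which each factor sets a single literal. It retains every precondition that the data do not refute, and it keeps one confidence interval per action and literal. Independence then bounds the error in the joint distribution. We keep this design and supply a replacement for independence.

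## SAM×: SAM Learning for Products of Effects

### PPDDL with Imprecise Persistence Probabilities

For $T\subseteq s$, the *persistence probability* of $T$ is
$$Q^M_{s,a}(T)=\Pr\nolimits_M[T\subseteq s'\mid s,a].$$
A partial state $t\supseteq T$ *settles* $T$ for $a$ in $M$ if it assigns every fluent mentioned in the guards of the literals $\neg\ell$, $\ell\in T$. In that case $Q^M_{s,a}(T)$ has the same value for all $s\supseteq t$. We call this value $Q^M_{t,a}(T)$. Our learned model places intervals on these numbers.

### The SAM× Action Model

Set
$$d=2k+\lceil\log_2r\rceil,\qquad w=\min\{n,(2c+1)d\},\qquad \epsilon_0=\frac{\epsilon}{2H},$$
$$\theta=\frac{\epsilon_0}{8n},\qquad \tau=\frac{\epsilon_0}{20nrk(3n+3)^k}.$$
Let $\mu=1$ if $k=2$, and $\mu=\min\{r,\ln(1/\theta)\}$ otherwise. Finally, set
$$\beta=\tau^{2d\mu},\qquad \eta=\frac{\epsilon_0\beta}{40n2^{d^2}},\qquad R=|A|(2n)^w,\qquad N=\left\lceil\frac8{\eta^2}\ln\frac{2^{w+2}R}{\delta}\right\rceil.$$
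Note that $1/\eta=(nH/\epsilon)^{O(d^2\mu)}$.

A *context* is a partial state with exactly $w$ literals. A triplet $(s,a,s')$ *matches* the pair $(a,t)$ if $t\subseteq s$. An action–context pair is *known* if at least $N$ training triplets match it. There are at most $R$ pairs.

**Preconditions.** Action $a$ is *permitted* in $s$ if $(a,t)$ is known for every context $t\subseteq s$. This condition is a CNF formula of width $w$.

**Effects.** For each known $(a,t)$ and each $T\subseteq t$ with $|T|\le d$, let $\hat Q(a,t,T)$ be the fraction of the first $N$ matching triplets in which $T\subseteq s'$. A model $M\in\mathcal M(k,r,c)$ *fits* this table if
$$|Q^M_{t,a}(T)-\hat Q(a,t,T)|\le\eta/2$$
for every entry in which $t$ settles $T$ for $a$ in $M$.

The table represents all fitting models, each equipped with the learned preconditions. The policy $\pi_\Pi$ maximizes the worst-case success probability over these models, and $v(\Pi)$ is that maximin value.

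**Theorem 1 (Efficiency).** *The SAM× action model can be computed in time $(mH+|A|)\,n^{O(w)}$.*

*Proof.* Each triplet matches at most $n^w$ pairs and updates at most $2^w+1$ counters for each. A scan of the pairs then gives the preconditions and the table. □

## SAM× is Probably Safe

**Theorem 2 (Safety).** *Every permitted action is applicable in $M^*$. For any number of trajectories, with probability at least $1-\delta/2$:*

1. *$M^*$ fits the table, even with tolerance $\eta/4$.*
2. *For every fitting $M$ and every permitted $(s,a)$, the successor distributions of $M$ and $M^*$ are within $\epsilon_0$ in TV.*
3. *For every fitting $M$, every problem, and every policy using only permitted actions, the trajectory distributions of $M$ and $M^*$ are within $\epsilon/2$ in TV.*

The proof rests on a statement about random sets. Let $V$ be a set of at most $n$ elements. Consider $Z=\bigcap_jZ_j$, where the $Z_j\subseteq V$ are independent and $Z_j$ takes at most $k$ values $z_{ji}$, with probabilities $p_{ji}$. Factor $j$ *touches* $\ell$ if some $z_{ji}$ omits $\ell$. We call $Z$ a *$(k,r)$-product* if every element is touched by at most $r$ factors. Factors that touch nothing are discarded, leaving at most $nr$.

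For a fixed state and action, the set $s\cap s'$ of surviving literals is a $(k,r)$-product on $V=s$, and it determines $s'$.

**Theorem 3 (Local to global).** *Let $Z$ and $Z'$ be $(k,r)$-products on $V$, with possibly unrelated factors. If*
$$\bigl|\Pr[T\subseteq Z]-\Pr[T\subseteq Z']\bigr|\le\eta\quad\text{for all }|T|\le d,$$
*then $\mathrm{TV}(Z,Z')\le\epsilon_0$.*

Persistence probabilities multiply across factors, so their logarithms are sparse linear combinations of simple functions. Sparsity will let us control the ratio of the two models from small sets. The obstacle is that probabilities may be zero or extremely small. Deleting rare outcomes does not by itself help, because the resulting error exceeds the accuracy that the argument then needs. Instead, we multiply *both* models by the same cutoff, which preserves their ratio exactly.

### A Norm on Set Functions

For $z\subseteq V$, let $u_z(T)=\mathbf 1[T\subseteq z]$. Every $f:2^V\to\mathbb R$ has a unique expansion
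$$f=\sum_z f[z]\,u_z,\qquad f[z]=\sum_{T\supseteq z}(-1)^{|T\setminus z|}f(T).\tag{1}$$
The *atoms* of $f$ are the sets $z$ with $f[z]\ne0$. Put $\|f\|=\sum_z|f[z]|$. Then $|f(T)|\le\|f\|$. Since $u_yu_z=u_{y\cap z}$, we also have $\|fg\|\le\|f\|\|g\|$.

Write $\|f\|_z=\|u_zf\|$. This is the norm of the restriction of $f$ to the ground set $z$, so it has the same properties there. Expanding $f$ gives
$$\|fg\|\le\sum_z|f[z]|\,\|g\|_z.\tag{2}$$
By (1), if $f$ vanishes outside a family closed under taking subsets, then all its atoms lie in that family.

Let $q_j=\sum_ip_{ji}u_{z_{ji}}$ and $Q=\prod_jq_j$, and use primes for the corresponding objects of $Z'$. Then $Q(T)=\Pr[T\subseteq Z]$ and $Q[z]=\Pr[Z=z]$. Hence $\|Q-Q'\|=2\,\mathrm{TV}(Z,Z')$.

For any $z$ and any factor $j$ of either product, there is a *witness* $B\subseteq z$ with $|B|\le k$ and $q_j(B)=q_j(z)$. To obtain it, choose one element from each nonempty $z\setminus z_{ji}$.

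The first lemma is a sparse recovery bound of the kind used by Wigderson and Yehudayoff (2016).

**Lemma 1.** *If $f$ has fewer than $2^{b+1}$ atoms and $|f(T)|\le\alpha$ for all $|T|\le b$, then $\|f\|\le C_b\alpha$, where $C_b=2^{b(b+7)/2}$.*

*Proof.* The coefficients of $f$ sum to $f(\emptyset)$, which settles $b=0$. Let $b\ge1$.

Each $\ell\in V$ splits the expansion into the atoms that contain $\ell$ and those that omit it. The two parts are the functions $f(T\cup\{\ell\})$ and $f(T)-f(T\cup\{\ell\})$. Choose a part with at most half of the atoms. By induction its norm is at most $2\alpha C_{b-1}$.

Any two atoms are separated by some $\ell$, so at most one atom avoids all the chosen parts. Its coefficient is bounded by $\alpha$ plus the sum of the absolute values of the others. If there are $L$ atoms, then $\|f\|\le4L\alpha C_{b-1}\le2^{b+3}C_{b-1}\alpha=C_b\alpha$. □

### A Common Cutoff

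Call an outcome *rare* if its probability is below $\tau$. Let $\tilde q_j$ be $q_j$ with its rare terms removed, without renormalizing. With the convention $0/0=0$, define
$$\rho_j=\tilde q_j/q_j,\qquad \rho=\prod_j\rho_j,\qquad \tilde Q=\prod_j\tilde q_j=\rho Q,\qquad K=\{T:\tilde Q(T)>0\}.$$
The family $K$ is closed under subsets, and $\rho$ vanishes outside it. The coefficient $\tilde Q[z]$ is the probability that $Z=z$ and no rare outcome is drawn. Thus
$$\|Q-\tilde Q\|\le nrk\tau\le\epsilon_0/20.\tag{3}$$

The next two lemmas assume the hypothesis of Theorem 3, together with
$$Q(\{\ell\})\ge\theta\quad\text{and}\quad Q'(\{\ell\})\ge\theta\qquad\text{for all }\ell\in V.\tag{4}$$

**Lemma 2.** *For every $z\in K$, of any size, $0<Q(z)\le2Q'(z)$ and $\|Q'/Q-1\|_z\le2\epsilon_0/5$.*

*Proof.* We first show that $Q(T)\ge\beta$ for $T\subseteq z$ with $|T|\le d$. Since $T\in K$, every $q_j(T)$ is at least $\tau$.

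If $k=2$ and $T\neq\emptyset$, positivity implies $q_j(T)=\min_{\ell\in T}q_j(\{\ell\})$. So $Q(T)\ge\prod_{\ell\in T}Q(\{\ell\})\ge\theta^d\ge\beta$.

If $k>2$, convexity gives $\ln(1/q)\le2(1-q)\ln(1/\tau)$ for $q\in[\tau,1]$. For each $\ell$, the sum $\sum_j(1-q_j(\{\ell\}))$ is at most $r$. It is also at most $\ln(1/Q(\{\ell\}))\le\ln(1/\theta)$. A union bound within each factor gives $\sum_j(1-q_j(T))\le d\mu$. Therefore $Q(T)\ge\tau^{2d\mu}=\beta$.

For these small sets we now have $Q'(T)\ge\beta/2$ and
$$|\ln Q'(T)-\ln Q(T)|\le2\eta/\beta.\tag{5}$$
Witnesses have size at most $k\le d$, so $q'_j(z)>0$ for every $j$. Hence
$$g=\sum_j\ln q'_j-\sum_j\ln q_j$$
is finite on all subsets of $z$. From now on, take $z$ as the ground set.

The function $\ln q_j$ depends only on the $k$ bits $u_{z\cap z_{ji}}(T)$, so it is a multilinear polynomial in them. It therefore has at most $2^k$ atoms, each an intersection of $z$ with some of the $z_{ji}$. Such an atom can omit $\ell\in z$ only if factor $j$ touches $\ell$. The same holds for $\ln q'_j$. So at most $2r2^k<2^d$ atoms of $g$ omit any given $\ell$.

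The part of the expansion formed by those atoms is $g(T)-g(T\cup\{\ell\})$. By (5), it is bounded by $4\eta/\beta$ for $|T|\le d-1$. Since $C_{d-1}\le2^{d^2}$, Lemma 1 bounds its norm by $4\cdot2^{d^2}\eta/\beta$.

Summing over $\ell\in z$ accounts for every atom except $z$ itself. The coefficients sum to $g(\emptyset)=0$, so this last atom at most doubles the total. Thus
$$\|g\|_z\le8n2^{d^2}\eta/\beta=\epsilon_0/5.$$
It follows that $Q(z)\le e^{1/5}Q'(z)$. The exponential series gives $\|e^g-1\|_z\le e^{\epsilon_0/5}-1\le2\epsilon_0/5$. □

Next we show that one model is nearly unaffected by the *other* model's cutoff. A single unlikely event could make many cutoff factors act at once, and the norm could grow exponentially in their number. Lemma 2 controls this because it holds for sets of every size.

**Lemma 3.** *$\|\rho\rho'Q-Q\|\le\epsilon_0/4$, and symmetrically $\|\rho\rho'Q'-Q'\|\le\epsilon_0/4$.*

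*Proof.* Fix $z\in K$ and a factor $j$ of $Z'$. On subsets of $z$,
$$0\le1-\rho'_j\le k\tau/q'_j(z).$$
This function depends only on the at most $k$ bits $u_{z'_{ji}}$. Expand it in the indicators of their possible patterns. Since $\|u_y\|=1$ and $\|1-u_y\|\le2$, the norms of these indicators sum to at most $3^k$. Therefore
$$\|\rho'_j-1\|_z\le3^kk\tau/q'_j(z).\tag{6}$$

Let $J$ be a nonempty set of factors of $Z'$. We claim that
$$\sum_{z\in K}\frac{\tilde Q[z]}{\prod_{j\in J}q'_j(z)}\le2(n+1)^{k|J|}.\tag{7}$$
Assign to each $z\in K$ a tuple $(B_j)_{j\in J}$ of witnesses for the $q'_j$, and group the sets $z$ by their tuples. There are at most $(n+1)^{k|J|}$ groups.

Within a group, the denominator is the constant $\prod_{j\in J}q'_j(B_j)$. Every member contains $B=\bigcup_{j\in J}B_j$, so $B\in K$. By Lemma 2, the numerators in the group sum to at most
$$\tilde Q(B)\le Q(B)\le2Q'(B)\le2\prod_{j\in J}q'_j(B_j).$$
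Each group thus contributes at most 2, which proves (7).

Put $\kappa=k\tau(3n+3)^k=\epsilon_0/(20nr)$. Expand $\rho'-1=\sum_{J\ne\emptyset}\prod_{j\in J}(\rho'_j-1)$ and apply (2), (6) and (7):
$$\|\tilde Q(\rho'-1)\|\le2\sum_{J\ne\emptyset}\kappa^{|J|}\le2\bigl((1+\kappa)^{nr}-1\bigr)\le\epsilon_0/5.$$
Since $\rho\rho'Q=\tilde Q\rho'$, adding (3) completes the proof. □

*Proof of Theorem 3.* Delete from $V$ every element that violates (4). Such an element belongs to each of $Z$ and $Z'$ with probability at most $\theta+\eta\le2\theta$. The deletion therefore reduces their distance by at most $4n\theta=\epsilon_0/2$. The restricted sets are $(k,r)$-products satisfying both (4) and the hypothesis. It remains to show that $\|Q-Q'\|\le\epsilon_0$ for them.

Let $W=\rho\rho'Q$ and $W'=\rho\rho'Q'$. Both vanish outside $K$. Define $\Delta=Q'/Q-1$ on $K$ and $\Delta=0$ elsewhere, so that $W'-W=W\Delta$. All atoms of $W$ lie in $K$, and $\|W\|\le5/4$ by Lemma 3. By (2) and Lemma 2,
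$$\|W'-W\|\le\|W\|\max_{z\in K}\|\Delta\|_z\le\epsilon_0/2.$$
Lemma 3 now gives $\|Q-Q'\|\le\epsilon_0/4+\epsilon_0/2+\epsilon_0/4$. □

*Proof of Theorem 2.* If $s$ violates a precondition of $a$, some context $t\subseteq s$ contains the violating literal. No triplet matches $(a,t)$, so $a$ is not permitted in $s$.

Fix $(a,t,T)$ such that $t$ settles $T$ for $a$ in $M^*$. Read the triplets in order of trajectory and then time. Conditioned on the past, each matching triplet preserves $T$ with probability $Q^{M^*}_{t,a}(T)$. The first $N$ such indicators are therefore independent and identically distributed, where we extend the sequence with fresh coins if it is too short. By Hoeffding's inequality, their mean errs by more than $\eta/4$ with probability at most $2e^{-N\eta^2/8}$. A union bound over at most $2^wR$ entries proves part 1.

Now let $M$ fit, let $(s,a)$ be permitted, and let $T\subseteq s$ with $|T|\le d$. The fluents of $T$ and of the relevant guards in $M$ and $M^*$ number at most $(2c+1)d$. So a single context $t\subseteq s$ settles $T$ in both models. The pair $(a,t)$ is known, and hence
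$$|Q^M_{s,a}(T)-Q^{M^*}_{s,a}(T)|\le\eta.$$
Theorem 3 gives part 2. Coupling the two executions step by step gives part 3, since $H\epsilon_0=\epsilon/2$. □

## SAM× is Approximately Complete

**Theorem 4 (Approximate completeness).** *SAM× is an $(\epsilon,\delta)$-learner for $\mathcal M(k,r,c)$ once $m\ge4RN/\epsilon$. This threshold is at most*
$$|A|\,(nH/\epsilon)^{O(cd+d^2\mu)}\,\ln(2|A|/\delta).$$
*Moreover, on the same event of probability $1-\delta$, the policy $\pi_\Pi$ succeeds in $M^*$ with probability at least $v(\Pi)$ for every $\Pi$.*

*Proof.* Call a pair $(a,t)$ *common* if a random demonstration contains a matching triplet with probability at least $\epsilon/(2R)$. The expected number of training trajectories that match a common pair is at least $2N$. By a Chernoff bound, the pair fails to become known with probability at most $e^{-N/4}\le\delta/(2R)$. So with probability at least $1-\delta$, all common pairs are known and the conclusions of Theorem 2 hold.

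On this event, a fresh demonstration takes an action that is not permitted with probability at most $R\cdot\epsilon/(2R)=\epsilon/2$. Modify the demonstrator to stop just before any such action. Its overall success probability in $M^*$ is still at least $p-\epsilon/2$.

For each problem, Theorem 2 shows that this policy loses at most another $\epsilon/2$ in every fitting model. Hence $\mathbb E\,v(\Pi)\ge p-\epsilon$. Finally, $M^*$ fits, so the maximin policy achieves at least $v(\Pi)$ in $M^*$. □

For fixed $k,r,c$, both the sample size and the learning time are polynomial. For $k=2$, direct substitution gives the sharper bound
$$|A|\,(nrH/\epsilon)^{O((c+1)\log(2r))}\ln(2|A|/\delta).\tag{8}$$

## SAM× with PPDDL and Simulation-Based Planners

By Theorem 2, any one fitting model can be given to an ordinary PPDDL planner. Its optimal values are at least the maximin values, and it overestimates each policy by at most $\epsilon/2$.

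For fixed $k,r,c$, finding such a model is an NP search problem. An action needs at most $2nr$ factors, guards have truth tables of constant size, and fit can be checked by multiplying factor probabilities. Part 1 of Theorem 2 leaves enough slack to round the probabilities to $O(\log(nrk/\eta))$ bits.

When the factors are disjoint, the search can be avoided, even though the partition of the literals into factors is unknown.

**Theorem 5 (Explicit model).** *Fix $k$ and $c$, and let $r=1$. On the event of Theorem 2, the table defines for each permitted $(s,a)$ a successor distribution within $\epsilon_0$ of the true one in TV. This distribution can be sampled and evaluated in polynomial time.*

We use the stability test of Strehl, Diuk, and Littman (2007), in the following form.

**Lemma 4.** *Suppose estimates $\hat x(J)$ of a number $x$ are given for all subsets $J$, $|J|\le2b$, of a set of at most $n$ elements. Suppose that for some unknown $J^*$ with $|J^*|\le b$, the error is at most $\gamma$ whenever $J\supseteq J^*$. Then $x$ can be computed to within $3\gamma$ in time $n^{O(b+1)}$.*

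*Proof.* Find $J$ with $|J|\le b$ such that $|\hat x(J\cup J')-\hat x(J)|\le2\gamma$ for all $|J'|\le b$. The set $J^*$ qualifies. For any qualifying $J$, taking $J'=J^*$ gives $|\hat x(J)-x|\le3\gamma$. □

*Proof of Theorem 5.* Fix $T\subseteq s$ with $|T|\le d$. For a set $J$ of at most $2cd$ fluents, let $\hat x(J)=\hat Q(a,t,T)$ for some context $t\subseteq s$ that contains $T$ and assigns $J$. Lemma 4 applies with $\gamma=\eta/4$ and with $J^*$ the true guard fluents. It yields $Q^{M^*}_{s,a}(T)$ to within $\eta$.

Put $\nu=\tau^d$, so that $\eta\le\nu^2$. Inclusion–exclusion now gives the probability of every assignment to at most $d$ successor fluents, to within $2^d\nu^2\le\nu/2$.

We generate the successor values $X_1,\dots,X_n$ in order. Fix a prefix $x_{<i}$ of positive probability. Each fluent can be changed from its value in $s$ by at most one factor. Consider the factor responsible for $X_i$, if there is one. For each of its outcomes that contradicts the prefix, choose one coordinate showing the contradiction. This gives a set $J^*$ of at most $k-1$ coordinates. By independence of the factors,
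$$\Pr[X_i=1\mid x_J]=\Pr[X_i=1\mid x_{<i}]\qquad\text{whenever }J^*\subseteq J\subseteq\{1,\dots,i-1\}.$$

Suppose every restriction of the prefix to at most $d$ coordinates has probability at least $\nu$. For $|J|\le2k-2$, the ratio of our estimates then approximates $\Pr[X_i=1\mid x_J]$ to within $4\cdot2^d\nu$. Lemma 4 gives the desired conditional probability to within $12\cdot2^d\nu$. We clip the result to $[0,1]$, and use $1/2$ whenever the procedure is undefined.

These conditional probabilities define a distribution that can be sampled and evaluated. The true successor has a restriction to at most $d$ coordinates of probability below $\nu$ with probability at most $(2n+1)^d\nu$. A coordinatewise coupling bounds the TV error by
$$(2n+1)^d\nu+12n2^d\nu\le\epsilon_0.\qquad\square$$

The simulator computes its distribution separately for each state. Asking instead for one unconditional effect makes the problem hard.

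**Proposition 1.** *Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm for $\mathcal M(6,1,0)$ running in time $\mathrm{poly}(n,1/\epsilon)$ outputs, with probability $9/10$, a guard-free PPDDL model that is complete and $\epsilon$-accurate in TV wherever it permits an action. This holds even for $|A|=H=1$.*

*Proof.* Take a graph with edge set $E$, no isolated vertices, and a proper 3-coloring $\chi$. Use a fluent for each vertex–color pair and a goal fluent *done*. The action draws a uniform permutation $\sigma$ of the colors, and sets *done* and every $(u,\sigma\chi(u))$. A problem picks a uniform edge. Its start state makes only *done* and the six fluents of that edge false.

Each demonstration shows a uniform pair of distinct colors, so the data can be generated without knowing $\chi$. With $\epsilon=1/(2|E|)$, completeness forces the action to be permitted for every edge. By accuracy and a union bound, one draw from the learned effect properly colors the graph with probability at least $1/2$. □

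## The Restrictions are Necessary

Both lower bounds hide a parity constraint that is visible from only one of many start states.

**Lemma 5.** *Let $M_0$ and $M_\sigma$, $\sigma\in\Sigma$, be effects on $n_0$ fluents that satisfy the bounds of $\mathcal M(k,r,c)$, and let $s_\sigma$ be states. Suppose that, for some $\zeta$ and $p$ and every $\sigma$:*

1. *for $\sigma'\ne\sigma$, the successors of $s_{\sigma'}$ under $M_0$ and $M_\sigma$ are within $\zeta$ in TV;*
2. *from $s_\sigma$, an odd number of fluents change with probability $p$ under $M_0$, and at most $p-1/16$ under $M_\sigma$.*

*Then every $(1/100,1/10)$-learner for $\mathcal M(k,r,c)$ with $n=3n_0+3$, $|A|=4n_0+1$ and $H=n_0+1$ needs at least $1/(3\zeta+3/|\Sigma|)$ trajectories.*

*Proof.* Add a fluent *ready* and fluents $y_{i,b}$ for $0\le i\le n_0$ and $b\in\{0,1\}$. One action requires *ready*, applies the given effect, deletes *ready*, and adds $y_{0,0}$. For each $i\ge1$ and bits $b,b'$, a deterministic action requires $y_{i-1,b}$ and value $b'$ for fluent $i$. It replaces $y_{i-1,b}$ by $y_{i,b\oplus b'}$.

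Problem $\Pi_\sigma$ starts at $s_\sigma$, with *ready* true and the $y_{i,b}$ false. Its goal is the fluent $y_{n_0,b}$ that indicates an odd number of changes. At most one action is ever applicable, and the demonstrator takes it. Let $\mathcal D$ be uniform on these problems, and let $\epsilon=1/100$.

Under $M_0$, with probability at least $0.9$, all the values $v(\Pi_\sigma)$ are at most $p+\epsilon$ and their mean is at least $p-\epsilon$. By Markov's inequality, at least half of them are then at least $p-3\epsilon$. So for some fixed $\sigma$, the event $v(\Pi_\sigma)\ge p-3\epsilon$ has probability at least $0.45$ under $M_0$.

Under $M_\sigma$ this event violates safety, because $4\epsilon<1/16$. It therefore has probability at most $0.1$. The two distributions of training data are within $m(\zeta+1/|\Sigma|)$ in TV, so this quantity is at least $0.35$. □

**Theorem 6 (Each parameter matters).** *For integers $h,b\ge1$ and $c\ge0$, every $(1/100,1/10)$-learner for $\mathcal M(2^h,1,c)$ or for $\mathcal M(2,2^h,c)$ on $3h(c+1)b+3$ fluents needs at least $b^{h(c+1)}/3$ trajectories.*

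*Proof.* Use fluents $x_{i,j,l}$ with $i\in\mathbb Z_h$, $0\le j\le c$ and $1\le l\le b$. An index $\sigma$ chooses a value $\sigma(i,j)\in\{1,\dots,b\}$ for each $(i,j)$, so $|\Sigma|=b^{h(c+1)}$. In $s_\sigma$, exactly the fluents $x_{i,j,\sigma(i,j)}$ are false.

For $\xi\in\{0,1\}^h$, let the outcome $e_\xi$ fire all $x_{i,0,l}$ with $\xi_i=1$. The outcome $e^\sigma_\xi$ differs in one respect for each $i$. If the $c$ fluents $x_{i,j,\sigma(i,j)}$, $j\ge1$, are all false, then $x_{i,0,\sigma(i,0)}$ fires exactly when $\xi_i\oplus\xi_{i+1}=1$.

From $s_{\sigma'}$, one fluent for each $i$ can change. Outcome $e_\xi$ produces the change vector $\xi$. Outcome $e^\sigma_\xi$ produces $L\xi$, where
$$(L\xi)_i=\begin{cases}\xi_i\oplus\xi_{i+1}&\text{if }\sigma'(i,\cdot)=\sigma(i,\cdot),\\ \xi_i&\text{otherwise.}\end{cases}$$
If $\sigma'\ne\sigma$, then $L$ is a bijection: read off one unchanged coordinate and work backwards around the cycle. If $\sigma'=\sigma$, then $L\xi$ always has even weight.

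We build $M_0$ from the $e_\xi$ and $M_\sigma$ from the $e^\sigma_\xi$, in one of two ways. Both treat all $\xi$ symmetrically, so $\zeta=0$.

For $\mathcal M(2^h,1,c)$, a single factor draws $\xi$ uniformly. The probabilities of an odd change from $s_\sigma$ are $1/2$ and $0$.

For $\mathcal M(2,2^h,c)$, each $\xi$ has its own factor, which draws that outcome with probability $2^{-h}/4$ and otherwise does nothing. Under $M_0$, with probability at least $\frac18\cdot\frac34=\frac3{32}$, exactly one factor acts and its $\xi$ has odd weight. Under $M_\sigma$, an odd change requires at least two factors to act, which has probability at most $\frac1{32}$.

Lemma 5 applies in both cases. □

In particular, the exponent of $n$ in (8) is optimal up to an absolute constant factor. With large supports, the cost is much higher.

**Theorem 7 (Large supports).** *For every even $D\ge2$, every $(1/100,1/10)$-learner for $\mathcal M(64D^4,D,0)$ on $24D^2+3$ fluents needs at least $(4/3)^D/9$ trajectories.*

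*Proof.* Let $n_0=8D^2$. Choose a family $\Sigma$ of sets of $n_0/2$ fluents such that
$$\bigl||S\cap S'|-n_0/4\bigr|\le n_0/8\qquad\text{for distinct }S,S'\in\Sigma.$$
By Hoeffding's inequality for sampling without replacement, each chosen set excludes at most a $2e^{-n_0/16}$ fraction of the candidates. A greedy choice gives $1/|\Sigma|\le2e^{-n_0/16}\le2(3/4)^D$. In state $s_S$, exactly the fluents of $S$ are false.

The effect $M_0$ has $D$ factors, each of which sets one uniformly random fluent to true. The effect $M_S$ has $D/2$ factors. Factor $j$ chooses $S$ with probability
$$\lambda_j=\cos^2\frac{(2j-1)\pi}{2D},$$
and otherwise chooses its complement. It then sets two independent uniform fluents from the chosen side to true. Every factor has at most $n_0^2=64D^4$ outcomes.

We use the classical factorization
$$\prod_{j=1}^{D/2}\bigl(\lambda_jx^2+(1-\lambda_j)y^2\bigr)=\Bigl(\frac{y+x}2\Bigr)^D+\Bigl(\frac{y-x}2\Bigr)^D.\tag{9}$$
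Both sides are homogeneous of degree $D$ and equal 1 at $x=y=1$. At $y=1$, both have the $D$ distinct roots $x=\pm\sqrt{-1}\,\tan\frac{(2j-1)\pi}{2D}$. This proves (9).

Start from $s_{S'}$ with $S'\ne S$. Take $V=S'$, and let the surviving set consist of the fluents that stay false. The persistence functions of one uniform draw from each side are
$$x=\frac2{n_0}\sum_{f\in S}u_{V\setminus\{f\}},\qquad y=\frac2{n_0}\sum_{f\notin S}u_{V\setminus\{f\}}.$$
The persistence function of $M_0$ is $((y+x)/2)^D$, and that of $M_S$ is the left side of (9). Draws outside $V$ all contribute to the same atom $V$, so
$$\Bigl\|\frac{y-x}2\Bigr\|=\frac12+\frac{\bigl|2|S\cap S'|-n_0/2\bigr|}{n_0}\le\frac34.$$
Condition 1 of Lemma 5 therefore holds with $\zeta=(3/4)^D$.

Now start from $s_S$. The number of draws landing in $S$ is odd with probability $1/2$ under $M_0$, and is always even under $M_S$. It equals the number of changed fluents unless two draws coincide. In either model, that has probability at most $\binom D2\cdot2/n_0\le1/8$. So an odd change has probability at least $3/8$ under $M_0$, the same for every $S$, and at most $1/8$ under $M_S$. Lemma 5 completes the proof. □

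When $D$ is a power of two, each uniform choice can be written as nested fair coin flips. Hence polynomial-size *nested* PPDDL needs $2^{\Omega(\sqrt n)}$ trajectories even with only binary choices and no conditional effects.

**Corollary 1 (Classification).** *Let $k\ge2$, $r\ge1$ and $c\ge0$ be nondecreasing functions of $n$. Consider learning $\mathcal M(k,r,c)$ for all polynomially bounded $|A|$, $H$, $1/\epsilon$ and $\log(1/\delta)$.*

1. *Polynomially many trajectories suffice if and only if $k$, $r$ and $c$ are all bounded.*
2. *If $r=n^{\Theta(1)}$, then $2^{\mathrm{polylog}(n)}$ trajectories suffice if and only if $k$ and $c$ are at most polylogarithmic.*

*Proof.* Theorem 4 gives sufficiency in both parts. For necessity, we may pad the constructions with unused fluents. If any parameter is unbounded, Theorem 6 gives a lower bound of $\Omega(n^C)$ for every constant $C$. For part 2, Theorem 7 gives $2^{\Omega(\min\{k^{1/4},\,r,\,\sqrt n\})}$, and Theorem 6 with $h=1$ and $b=2$ gives $2^{\Omega(\min\{c,n\})}$. □

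## Related Work

Safe action model learning began with deterministic domains (Stern and Juba 2017). Mordoch et al. (2024) added deterministic conditional effects and showed that large antecedents carry an exponential cost. The closest works are Juba and Stern (2022), whose model of demonstrations and completeness argument we follow, and Deng and Juba (2026). The latter already certify states through low-order statistics of a single small-support effect. We do not claim to improve their exponents in that case. Our contribution is to show that such statistics still suffice for products, whose joint support is exponential, and to locate where safe learning becomes infeasible.

Theorem 3 has an exact ancestor. Kahn, Linial, and Samorodnitsky (1996) showed that the number of satisfying assignments of a DNF is determined by the sizes of intersections of logarithmically many of its terms. Our events $\{\ell\in Z\}$ are likewise boxes in a product space. Theorem 3 permits arbitrary unknown product measures and inexact data, and it controls the whole joint law of the boxes in total variation.

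The factorization of persistence probabilities is familiar from noisy-OR networks (Halpern and Sontag 2013; Arora et al. 2017). That work recovers parameters under structural or random-model assumptions. Kearns et al. (1994) learned distributions generated by OR gates of bounded fan-in. In our setting a factor may have mutually exclusive nonempty outcomes, so persistence probabilities can vanish. This is what makes the cutoff argument necessary.

Pessimistic offline reinforcement learning gives guarantees for general model classes on a fixed task (Uehara and Sun 2022). Safety for every problem, combined with completeness over many start states, is more demanding. The hard family in Theorem 7 has only $2^{O(n)}$ members, so a bound logarithmic in the size of the class is impossible here. The configuration in Lemma 5 is a probabilistic version of the star sets of Hanneke and Yang (2015).

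## Conclusion and Future Work

Products of small-support effects can be learned safely without discovering their factors. For unnested propositional PPDDL, support size, overlap and condition width determine when polynomially many demonstrations suffice. Polynomially many exogenous events of constant support and condition width may act on the same literal at only quasi-polynomial cost. Large supports or unrestricted nesting rule out even that.

Three questions remain. First, can the interval model be turned into a simulator in polynomial time for fixed $r\ge2$? Proposition 1 excludes only guard-free PPDDL output. Second, what is the right exponent for $k\ge3$? Our bounds do not match there, and they leave open whether quasi-polynomially many trajectories suffice for polynomial $k$ and small $r$. Third, does a local-to-global theorem hold for nested effects when nesting depth, branching and overlap are all bounded?

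## References

Arora, S.; Ge, R.; Ma, T.; and Risteski, A. 2017. Provable learning of noisy-OR networks. In *STOC*.

Deng, Z.; and Juba, B. 2026. Stochastic safe action model learning. In *COLT*, PMLR 336, 1715–1736.

Halpern, Y.; and Sontag, D. 2013. Unsupervised learning of noisy-or Bayesian networks. In *UAI*.

Hanneke, S.; and Yang, L. 2015. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16.

Juba, B.; and Stern, R. 2022. Learning probably approximately complete and safe action models for stochastic worlds. In *AAAI*.

Kahn, J.; Linial, N.; and Samorodnitsky, A. 1996. Inclusion-exclusion: Exact and approximate. *Combinatorica*, 16(4): 465–477.

Kearns, M.; Mansour, Y.; Ron, D.; Rubinfeld, R.; Schapire, R. E.; and Sellie, L. 1994. On the learnability of discrete distributions. In *STOC*.

Mordoch, A.; Scala, E.; Stern, R.; and Juba, B. 2024. Safe learning of PDDL domains with conditional effects. In *ICAPS*.

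Stern, R.; and Juba, B. 2017. Efficient, safe, and probably approximately complete learning of action models. In *IJCAI*, 4405–4411.

Strehl, A. L.; Diuk, C.; and Littman, M. L. 2007. Efficient structure learning in factored-state MDPs. In *AAAI*, 645–650.

Uehara, M.; and Sun, W. 2022. Pessimistic model-based offline reinforcement learning under partial coverage. In *ICLR*.

Wigderson, A.; and Yehudayoff, A. 2016. Population recovery and partial identification. *Machine Learning*, 102(1): 29–56.

Younes, H. L. S.; and Littman, M. L. 2004. PPDDL1.0: An extension to PDDL for expressing planning domains with probabilistic effects. Technical report, Carnegie Mellon University.
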